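# Two Cuts, Five Steps: the Decidability Boundary of Definable Link Deletion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li proved that the modal logic of definable link deletion is undecidable, using three accessibility relations. We work with one relation and determine exactly which bounds on modal depth, number of deletions and number of atoms make satisfiability decidable. The problem is NP-complete up to depth four and PSPACE-complete with one deletion. It is undecidable at depth five with two deletions and unboundedly many atoms. With unboundedly many deletions, it is undecidable at depth five with one atom, and at depth six with no atoms. Finite satisfiability has the same decidability boundary. Finally, we consider local updates that delete links and reset atoms according to basic modal conditions. Each of them can either be eliminated by recursion axioms or makes satisfiability undecidable.

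**Keywords:** Modal Logic, Link Deletion, Modal Depth, Small Models, Undecidability

## 1 Introduction

Imagine a traveler in a network whose opponent can close, at her current position, all links to places of a given description. Besides obstructing her, such a cut leaves a trace. If she later finds a place where those links are missing, she may be able to infer that she has been there before. How many cuts, and how long a journey, does it take before reasoning about this becomes undecidable?

The logic for this scenario is the *definable sabotage modal logic* S$_d$ML of Li [17]. Its formula $[-\delta]\varphi$ says that $\varphi$ holds once the links from the current point to the $\delta$-points are removed. Li showed that satisfiability is undecidable [17, Theorem 8]. His reduction uses three accessibility relations, an atom for each tile type, modal depth eight, and seventeen deletions nested up to three deep.

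We replace this theorem with a complete classification, over a single relation. For $d,m,k\in\mathbb N\cup\{\infty\}$, let $\mathcal L(d,m,k)$ consist of the formulas with depth at most $d$, at most $m$ occurrences of deletion operators, and at most $k$ distinct atoms. Depth is defined in Section 2.

**Theorem 1 (Classification).** *Satisfiability for $\mathcal L(d,m,k)$ is undecidable iff all of the following hold:*

1. *$m\ge2$;*
2. *$d\ge5$, and $d\ge6$ if $k=0$;*
3. *at least one of $d,m,k$ is $\infty$.*

*The same is true of finite satisfiability. When the three conditions hold, satisfiability is $\Pi^0_1$-complete, finite satisfiability is $\Sigma^0_1$-complete, and no decidable set separates the unsatisfiable formulas from the finitely satisfiable ones.*

The theorem rests on the following cases.

| Fragment | Satisfiability | Proved in |
|---|---|---|
| $\mathcal L(4,\infty,\infty)$ | NP-complete | Theorem 2 |
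| $\mathcal L(5,\infty,0)$ | in NP | Theorem 3 |
| $\mathcal L(\infty,1,\infty)$ | PSPACE-complete | Theorem 4 |
| $d,m,k$ fixed and finite | decidable | Fact 3 |
| $\mathcal L(5,2,\infty)$, $\mathcal L(\infty,2,0)$ | undecidable | Theorem 5 |
| $\mathcal L(5,\infty,1)$, $\mathcal L(6,\infty,0)$ | undecidable | Theorems 6, 7 |

The last row contrasts with basic modal logic, where bounding both depth and atoms leaves only finitely many formulas up to equivalence. In S$_d$ML, a sequence of cuts at one point can follow arbitrarily long paths without increasing depth.

Li also asks whether making updates local produces undecidability in general, and leaves open the undecidability of a stepwise variant. We answer the first question for local link deletions and assignments specified by basic modal formulas (Theorem 8). We answer the second for the operator that removes one definable link at the current point (Corollary 1).

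**Outline of the Paper.** Section 2 fixes the language. Section 3 treats the decidable fragments. Section 4 treats the undecidable ones and completes the proof of Theorem 1. Section 5 turns to other local updates. Section 6 discusses earlier work, and Section 7 lists remaining questions.

## 2 Language, Semantics and Depth

We first recall the logic of [17], and then define our measure of depth.

**Definition 1 (Language and Semantics).** Formulas are given by
$$\varphi::=\top\mid p\mid\neg\varphi\mid(\varphi\land\varphi)\mid\Diamond\varphi\mid[-\varphi]\varphi .$$
They are interpreted in models $\mathcal M=\langle W,R,V\rangle$ by the usual clauses together with
$$\mathcal M,w\vDash[-\delta]\varphi\quad\text{iff}\quad\mathcal M|_{w,\delta},w\vDash\varphi,$$
where $\mathcal M|_{w,\delta}$ is $\mathcal M$ without the links $\langle w,v\rangle$ such that $\mathcal M,v\vDash\delta$.

In $[-\delta]\varphi$ we call $\delta$ the *guard* and $\varphi$ the *body*. Formulas without deletions are *basic*. The other Boolean connectives and $\Box$ are abbreviations, and $\Box^{\le j}\varphi:=\bigwedge_{i\le j}\Box^i\varphi$. A *dead end* is a point without successors. For a fixed atom $p$, a model is *normal* if $p$ holds exactly at its dead ends.

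**Definition 2 (Depth and Level).** Atoms and $\top$ have *depth* $0$, Boolean connectives take the maximum, and
$$d(\Diamond\varphi)=1+d(\varphi),\qquad d([-\delta]\varphi)=\max\{1+d(\delta),\,d(\varphi)\}.$$
The *level* of a subformula occurrence is the number of arguments of $\Diamond$ and guards that contain it.

An occurrence $\theta$ of level $l$ in $\varphi$ thus satisfies $l+d(\theta)\le d(\varphi)$.

**Remark 1.** A guard costs one step because it is evaluated at successors. Without this cost, the validity $\Diamond\varphi\leftrightarrow[-\neg\varphi]\Diamond\top$ would reduce every formula to depth at most one.

The following is immediate by induction on formulas.

**Fact 1.** *The truth value of a formula at $w$ depends only on the submodel generated by $w$. For a formula of depth at most one, it depends only on $V$ and $R(w)$.*

## 3 Decidable Fragments of S$_d$ML

A cut affects later steps only if the evaluation returns to the point where it was made. In this section we show that short evaluations, and evaluations with a single cut, cannot use such returns to force infinite models.

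### 3.1 Depth Four

Fix $\varphi$ of depth at most four with $n$ subformula occurrences, a model $\mathcal M$, and a point $r$. An *$l$-walk* is a sequence $\pi=x_0\dots x_l$ with $x_0=r$ and $Rx_ix_{i+1}$ for $i<l$. Walks always refer to the original relation $R$.

For an occurrence $\theta$ of level $l$ and an $l$-walk $\pi$, we define the model $\mathcal M[\theta,\pi]$ in which $\theta$ is evaluated. Put $\mathcal M[\varphi,r]=\mathcal M$. Boolean connectives pass the model on unchanged. For the other connectives, with $v$ ranging over $R(x_l)$:

- if $\theta=\Diamond\psi$, then $\mathcal M[\psi,\pi v]=\mathcal M[\theta,\pi]$;
- if $\theta=[-\delta]\chi$, then $\mathcal M[\delta,\pi v]=\mathcal M[\theta,\pi]$ and $\mathcal M[\chi,\pi]=\mathcal M[\theta,\pi]|_{x_l,\delta}$.

Write $\pi\Vdash\theta$ for $\mathcal M[\theta,\pi],x_l\vDash\theta$, and put $I(\pi)=\{i\le l\mid x_i=x_l\}$.

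The relation $\Vdash$ obeys the usual atomic and Boolean clauses, and $\pi\Vdash[-\delta]\chi$ iff $\pi\Vdash\chi$. For $\theta=\Diamond\psi$, we have $\pi\Vdash\theta$ iff there is a *witness for $(\theta,\pi)$*, meaning a point $v\in R(x_l)$ such that:

- **(W1)** $\pi v\Vdash\psi$;
- **(W2)** $x_0\dots x_iv\nVdash\delta$ whenever $[-\delta]\chi$ is an occurrence of level $i\in I(\pi)$ whose body contains $\theta$.

Indeed, $\mathcal M[\theta,\pi]$ results from one cut for each deletion whose body contains $\theta$. Condition (W2) says that none of these cuts removes $\langle x_l,v\rangle$.

These clauses determine $\Vdash$ by recursion, if we order occurrences so that parts precede wholes and guards precede their bodies. On a finite model they give a polynomial-time evaluation procedure, since there are at most $n|W|^4$ pairs $(\theta,\pi)$.

Call a point $v$ *generic for $\pi$* if $v\notin\{r,x_l\}$ and, in case $2\in I(\pi)$, also $v\ne x_1$.

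**Fact 2.** *Let $\theta=\Diamond\psi$ have level $l$. Let $\pi,\pi'$ be $l$-walks with the same endpoint $x$ and with $I(\pi)=I(\pi')$. A point generic for both walks is a witness for $(\theta,\pi)$ iff it is a witness for $(\theta,\pi')$.*

*Proof.* Note that $l\le3$. Conditions (W1) and (W2) test statements $x_0\dots x_iv\Vdash\xi$, where $i\in I(\pi)$ and $\xi$ is an argument of $\Diamond$ or a guard, of level $i+1$. The same pairs $(i,\xi)$ are tested for both walks.

For $i=0$, the tested walk is $rv$ in both cases. For $i=1$, it is $rxv$ in both cases. For $i=3$, the formula $\xi$ has depth $0$, so only the valuation at $v$ matters.

For $i=2$, the formula $\xi$ has depth at most one. It is evaluated in a model that differs from $\mathcal M$ only in links leaving $x_0,x_1,x_2$. A generic point $v$ is none of these. By Fact 1, both tests therefore amount to $\mathcal M,v\vDash\xi$. ∎

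**Theorem 2.** *Every satisfiable formula of depth at most four and size $n$ has a model with $O(n^4)$ points. Satisfiability for $\mathcal L(4,\infty,\infty)$ is NP-complete.*

*Proof.* Suppose $\mathcal M,r\vDash\varphi$.

(1). *Selecting witnesses.* Take a point $x$, an occurrence $\theta=\Diamond\psi$ of level $l$, and a set $I\subseteq\{0,\dots,l\}$ containing $l$. Consider the points that are generic witnesses for some $(\theta,\pi)$ such that $\pi$ ends in $x$ and $I(\pi)=I$. Select two of these points, or all of them if there are fewer. Let $K(x)$ collect the selections for all $\theta$ and $I$. Then $K(x)\subseteq R(x)$ and $|K(x)|\le16n$. We claim:

$(*)$ If $\pi$ ends in $x$ and $(\theta,\pi)$ has a witness, then either it has one in $K(x)\cup\{r,x\}$, or $2\in I(\pi)$ and $x_1$ is a witness.

This is clear if the given witness is not generic or was selected. Otherwise two points were selected for $x,\theta,I(\pi)$. Both differ from $r$ and $x$, so at least one is generic for $\pi$. By Fact 2 it is a witness for $(\theta,\pi)$.

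(2). *The small model.* The points of $\mathcal N$ are the repetition-free sequences $y_0\dots y_j$ with $j\le4$, $y_0=r$ and $y_{i+1}\in K(y_i)$. There are $O(n^4)$ of them. Let $f(\sigma)$ be the last entry of $\sigma$, and give $\sigma$ the valuation of $f(\sigma)$. Link $\sigma$ to $\tau$ iff $Rf(\sigma)f(\tau)$ and $\tau$ is either a prefix of $\sigma$, possibly $\sigma$ itself, or an extension of $\sigma$ by one entry. Walks in $\mathcal N$ start at the one-entry sequence $r$, and $f$ maps them to walks in $\mathcal M$.

The map $f$ is injective on the points of any walk $\rho$ of length at most three. If no extending step follows a shortening step, all these points are prefixes of one repetition-free sequence. Otherwise the walk has the form $r,\,ry,\,r,\,ry'$, where injectivity is also clear. Hence $I(\rho)=I(f\rho)$.

(3). *Preservation of truth.* We show that $\rho\Vdash\theta$ in $\mathcal N$ iff $f\rho\Vdash\theta$ in $\mathcal M$, by induction along the order of occurrences described above. Only $\theta=\Diamond\psi$ needs an argument.

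Let $\rho=\sigma_0\dots\sigma_l$, and put $\sigma=\sigma_l$ and $x=f(\sigma)$. By the inductive hypothesis and $I(\rho)=I(f\rho)$, a successor $\tau$ of $\sigma$ is a witness for $(\theta,\rho)$ iff $f(\tau)$ is a witness for $(\theta,f\rho)$. This gives the direction from left to right.

For the converse, take a witness $v$ for $(\theta,f\rho)$ as in $(*)$. It suffices to find a successor $\tau$ of $\sigma$ with $f(\tau)=v$.

- If $v$ occurs in $\sigma$, take the prefix ending in $v$. This covers $v\in\{r,x\}$.
- If $v\in K(x)$ does not occur in $\sigma$, take $\sigma v$. This is a point of $\mathcal N$, since $l\le3$.
- Otherwise $\sigma_2=\sigma$, and $v=f(\sigma_1)$ does not occur in $\sigma$. Then $\sigma_1$ is not a prefix of $\sigma$. As $\sigma_1$ links to $\sigma$, the latter is a proper prefix of $\sigma_1$. Since $\sigma_1$ has at most two entries, it extends $\sigma$ by one entry, and we take $\tau=\sigma_1$.

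Thus $\mathcal N,r\vDash\varphi$. Guessing and checking a small model gives membership in NP, and propositional logic gives hardness. ∎

### 3.2 Depth Five without Atoms

Without atoms, the last step of an evaluation can only tell whether a point is a dead end. This gains one unit of depth.

**Theorem 3.** *The fragment $\mathcal L(5,\infty,0)$ has models of polynomial size, and its satisfiability problem is in NP.*

*Proof.* Let $\varphi\in\mathcal L(5,\infty,0)$. Each guard or argument of $\Diamond$ that has level four is atom-free and of depth at most one. Its truth value at a point therefore depends only on whether the point is a dead end. On normal models it is equivalent to one of $\top,\bot,p,\neg p$, and evaluating it on the two one-point frames tells us which. Make these replacements, and write $\theta^\circ$ for the result on an occurrence $\theta$. Then $d(\varphi^\circ)\le4$.

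Call $\langle\mathcal M,x\rangle$ *good* if every $p$-point is a dead end and every dead end other than $x$ satisfies $p$. A cut at $x$ preserves goodness. Moreover, if $\langle\mathcal M,x\rangle$ is good and $x$ has a successor, then $\mathcal M$ is normal.

We claim that $\theta$ and $\theta^\circ$ agree on good pointed models whenever $\theta$ has level at most three. The Boolean cases of the induction are clear. Let $\theta$ be $\Diamond\xi$ or $[-\xi]\chi$. If $x$ has any successor, the model is normal. Hence $\xi$ and $\xi^\circ$ agree at all successors of $x$, by the inductive hypothesis or by the choice of the replacement. This settles $\Diamond\xi$. For $[-\xi]\chi$, it shows that the two cuts coincide, and we apply the inductive hypothesis to $\chi$.

It follows that $\varphi$ and
$$\varphi^\circ\land\Box^{\le3}(p\leftrightarrow\Box\bot)$$
have models of the same sizes. In one direction, use the normal valuation. In the other, suppose the displayed formula holds at $r$. At every point not reachable from $r$ within three steps, remove all outgoing links, and add a loop if $p$ is false there. The model becomes normal. Walks of length at most four are unchanged, so $\varphi^\circ$ remains true at $r$ by the clauses for $\Vdash$. Hence $\varphi$ is true at $r$.

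The displayed formula has depth four, so Theorem 2 applies. ∎

### 3.3 Few Deletions

We use two known results. Basic modal satisfiability is PSPACE-hard [16]. Basic modal logic with nominals, that is, atoms true at exactly one point, has the finite model property and its satisfiability problem is in PSPACE [1; 6, Section 7.3].

**Theorem 4.** *The fragment $\mathcal L(\infty,1,\infty)$ has the finite model property, and its satisfiability problem is PSPACE-complete.*

*Proof.* Basic formulas are covered by the results just quoted. Let $\theta=[-\delta]\psi$ be the only deletion in $\varphi$, and let $l$ be its level.

Suppose $l=0$. Take a nominal $\mathsf i$ and a new atom $q_\chi$ for each subformula $\chi$ of $\psi$. Let $\Delta$ be the conjunction of the evident defining equivalences for atomic and Boolean $\chi$, together with
$$q_{\Diamond\chi}\leftrightarrow(\mathsf i\land\Diamond(\neg\delta\land q_\chi))\lor(\neg\mathsf i\land\Diamond q_\chi).$$
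Assume that $\mathsf i\land\Box^{\le d(\psi)}\Delta$ holds at $w$. By induction on $\chi$, the atom $q_\chi$ records the truth value of $\chi$ in $\mathcal M|_{w,\delta}$ at all points within $d(\psi)-d(\chi)$ steps of $w$. Conversely, any pointed model can be expanded to satisfy this assumption. So $\varphi$ has models of the same sizes as
$$\mathsf i\land\Box^{\le d(\psi)}\Delta\land\varphi[q_\psi/\theta],$$
a formula of polynomial size with a nominal and no deletion.

Suppose $l>0$. Then $\varphi$ is a Boolean combination of atoms and formulas $\Diamond\chi_j$. It is satisfiable iff some truth assignment to these makes $\varphi$ true and, for each $\Diamond\chi_j$ assigned true, the formula
$$\chi_j\land\bigwedge\{\neg\chi_i\mid\Diamond\chi_i\text{ is assigned false}\}$$
is satisfiable. For sufficiency, put disjoint models of these formulas below a new root and use Fact 1. This construction preserves finiteness.

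Each new formula is no longer than $\varphi$, and is either basic or has one deletion, at level $l-1$. Recursion gives the finite model property and a nondeterministic polynomial-space algorithm. Savitch's theorem completes the proof. ∎

**Fact 3.** *For fixed finite $d,m,k$, satisfiability and finite satisfiability for $\mathcal L(d,m,k)$ are decidable.*

*Proof.* Rename the atoms as $p_1,\dots,p_k$. By induction on $m$, we obtain a computable equivalence-preserving map on the fragment whose range is finite.

Replace the maximal subformulas of the form $[-\delta]\psi$ by new atoms from $q_1,\dots,q_m$. The result is a basic formula of depth at most $d$ in $k+m$ fixed atoms. Such formulas have computable normal forms, drawn from a finite set [6, Section 2.3]. Each $\delta$ and $\psi$ has fewer than $m$ deletions, so we can normalize them inductively and substitute them back.

A finite table now decides each problem. ∎

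The table is not claimed to be computable from $d,m,k$.

## 4 Undecidable Fragments of S$_d$ML

We now show that none of these bounds can be relaxed. Depth five allows us to close triangles through the successors of the evaluation point, so we begin by describing tilings in terms of triangles.

### 4.1 Tilings and Triangles

A *domino system* is $\mathcal D=\langle T,\mathit{Hor},\mathit{Ver}\rangle$, where $T$ is finite and non-empty and $\mathit{Hor},\mathit{Ver}\subseteq T^2$. A *tiling* is a map $\tau:\mathbb N^2\to T$ such that, for all $i,j$,
$$\langle\tau(i,j),\tau(i+1,j)\rangle\in\mathit{Hor},\qquad\langle\tau(i,j),\tau(i,j+1)\rangle\in\mathit{Ver}.$$
It is *periodic* if it has a positive period in each coordinate.

We use the theorems of Berger and of Gurevich and Koryakov [5, 12]; see also [8, Section 3.1]. Having a tiling is $\Pi^0_1$-complete, and having a periodic tiling is $\Sigma^0_1$-complete. No decidable set separates the systems without a tiling from those with a periodic tiling.

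Call a class of formulas *hard* if from $\mathcal D$ we can compute a formula of the class that is satisfiable iff $\mathcal D$ has a tiling, and finitely satisfiable iff $\mathcal D$ has a periodic tiling.

Let $C=\mathbb Z_2^2$ be the set of *colors*, with $\mathbf h=(1,0)$ and $\mathbf v=(0,1)$. The *parity* of a color is its first coordinate.

**Definition 3 ($\mathcal D$-graph).** A *$\mathcal D$-graph* is a non-empty directed graph $\langle G,\to\rangle$ in which every point $y$ has a *label* $\langle c(y),t(y)\rangle\in C\times T$, such that:

- **(G1)** Every $y$ has a predecessor of color $c(y)+\mathbf h$ and one of color $c(y)+\mathbf v$.
- **(G2)** If $z\to y$, then $c(z)\ne c(y)$. Moreover, $\langle t(y),t(z)\rangle$ is in $\mathit{Hor}$ if $c(z)=c(y)+\mathbf h$, and in $\mathit{Ver}$ if $c(z)=c(y)+\mathbf v$.
- **(G3)** If $x\to y\to z$, $c(y)=c(x)+\mathbf v$, and $c(z)$ and $c(x)$ differ in parity, then $z\to x$.

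**Fact 4.** *$\mathcal D$ has a tiling iff there is a $\mathcal D$-graph. It has a periodic tiling iff there is a finite $\mathcal D$-graph.*

*Proof.* Given a tiling $\tau$, label $(i,j)\in\mathbb N^2$ with its residue modulo $2$ and with $\tau(i,j)$. Take the edges
$$(i+1,j)\to(i,j),\qquad(i,j+1)\to(i,j),\qquad(i,j)\to(i+1,j+1).$$
The three families change the color by $\mathbf h$, $\mathbf v$ and $\mathbf h+\mathbf v$ respectively, so (G1) and (G2) hold. In (G3) we have $x=(i,j+1)$ and $y=(i,j)$, while $z$ is $(i-1,j)$ or $(i+1,j+1)$. In both cases $z\to x$. For a periodic tiling, use the same construction on a torus whose sides are even periods.

Conversely, take a $\mathcal D$-graph. For each $y$ choose a predecessor $u(y)$ of color $c(y)+\mathbf v$. Write $y\rhd x$ if $y\to x$ and $c(y)=c(x)+\mathbf h$.

Suppose $y\rhd x$. Applying (G3) to $u(y)\to y\to x$ gives $x\to u(y)$. Applying it to $u(x)\to x\to u(y)$ gives $u(y)\to u(x)$. Hence $u(y)\rhd u(x)$.

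By (G1) there is a sequence with $x_{i+1}\rhd x_i$ for all $i$. By the preceding paragraph and (G2), $\tau(i,j)=t(u^j(x_i))$ is a tiling. If $G$ is finite, we can choose the sequence to be periodic, and $u^a=u^{a+b}$ for some $a,b>0$. Then $(i,j)\mapsto\tau(i,j+a)$ is a periodic tiling. ∎

### 4.2 Two Deletions

Our first encoding uses a spy point [7] and, as in [17], marks a point by cutting its links to auxiliary points. We save depth by finding the predecessors required by (G1) through the spy point.

Take atoms $p$ and $s$, and treat each label $\ell\in C\times T$ as an atom. Let $g_c$ be the disjunction of the labels of color $c$, and put
$$g:=\bigvee_c g_c,\qquad\mu:=\Diamond p,\qquad\mathit{back}:=\Diamond(g\land\neg\mu).$$
Let $F$ be the set of pairs $\langle\ell,\ell'\rangle$ for which (G2) forbids an edge from label $\ell$ to label $\ell'$. Define:

$$\begin{aligned}
\alpha:={}&s\land\neg g\land\Diamond g\land\Box^{\le2}(s\lor g\to\mu)\land\bigwedge_{\ell\ne\ell'}\Box\neg(\ell\land\ell')\land\bigwedge_{\langle\ell,\ell'\rangle\in F}\Box(\ell\to\Box\neg\ell')\\
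\beta:={}&\Box(g\to\Box(s\to\neg\mu))\\
\gamma_1:={}&\bigwedge_{c}\ \bigwedge_{c'\in\{c+\mathbf h,\,c+\mathbf v\}}\big(g_c\to\Diamond(s\land\Diamond(g_{c'}\land\mathit{back}))\big)\\
\gamma_2:={}&\bigwedge_c\big(g_c\to\Box(g_{c+\mathbf v}\to\Box(g_{c+\mathbf h}\lor g_{c+\mathbf h+\mathbf v}\to\mathit{back}))\big)\\
\Phi:={}&\alpha\land[-p]\beta\land\Box(g\to[-p](\gamma_1\land\gamma_2)).
\end{aligned}$$

Call a point *named* if it satisfies $s\lor g$. For later reuse, we isolate three properties that the update at a point $x$ may have.

- **(U1)** It preserves the extensions of $s$ and of the labels, and it does not change the links between named points.
- **(U2)** It preserves the truth value of $\mu$ at every point other than $x$.
- **(U3)** At $x$, the formula $\mu$ is true before the update and false after it.

For a $\mathcal D$-graph $G$, let $G^+$ be $G$ with a new point $r$ linked to and from every point of $G$. Among $s$ and the labels, $r$ satisfies only $s$, and each point of $G$ satisfies only its own label.

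**Fact 5.**

*(a) Suppose $\Phi$ holds at $r$, and let $G$ be the set of $g$-successors of $r$. If (U1) and (U2) hold at all points of $G\cup\{r\}$, then $G$ is a $\mathcal D$-graph.*

*(b) If the named points of a model form $G^+$ for a $\mathcal D$-graph $G$, and (U1)–(U3) hold at all of them, then $\Phi$ holds at $r$.*

*Proof.* (a) By $\alpha$, the set $G$ is non-empty, each of its points has exactly one label, and (G2) holds. From $\alpha$ and (U2) we also get:

$(**)$ A named point within two steps of $r$ that fails $\mu$ after the update at $x\in G\cup\{r\}$ is equal to $x$.

Let $w$ be an $s$-successor of $y\in G$. By (U1), the path $r\to y\to w$ survives the update at $r$. So $\beta$ and $(**)$ give $w=r$.

Next update at $y\in G$, and let $c'$ be $c(y)+\mathbf h$ or $c(y)+\mathbf v$. Formula $\gamma_1$ gives a path $y\to w\to z\to u$ whose last three points satisfy $s$, $g_{c'}$ and $g\land\neg\mu$ respectively. By (U1) this path exists in the original model. Thus $w=r$, so $z\in G$, and $u=y$ by $(**)$. This proves (G1).

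Finally, let $x,y,z\in G$ be as in (G3). The path $x\to y\to z$ survives the update at $x$. By $\gamma_2$, some $g$-successor of $z$ then fails $\mu$. By $(**)$ it is $x$.

(b) Formula $\alpha$ holds by (G2) and (U3). After the update at a named point $x$, the only named point failing $\mu$ is $x$. Hence $\beta$ holds after the update at $r$. After the update at a point of $G$, formula $\gamma_1$ follows from (G1) and $\gamma_2$ from (G3). ∎

**Remark 2.** The proof uses nothing about the update beyond (U1)–(U3). It therefore also applies if $[-p]$ is replaced by another update, or if $\mu$, $s$ and the labels are replaced by other formulas. It applies as well if the modalities outside $\mu$ are interpreted by another relation, with "links" and "steps" read accordingly.

**Theorem 5.** *The fragments $\mathcal L(5,2,\infty)$ and $\mathcal L(\infty,2,0)$ are hard. In each case two non-nested occurrences of one fixed operator suffice, namely $[-p]$ and $[-\Box\bot]$ respectively.*

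*Proof.* (1). Let $\varphi_{\mathcal D}:=\Phi\land\Box^{\le2}(s\lor g\to\neg p)$. This formula has depth five. Its last conjunct ensures (U1) at $r$ and at the successors of $r$, while (U2) holds in every model. So each model of $\varphi_{\mathcal D}$ contains a $\mathcal D$-graph.

Conversely, given a $\mathcal D$-graph $G$, add to $G^+$ an unnamed dead end. Make it the only $p$-point, and link all points of $G^+$ to it. Then (U1)–(U3) hold at all named points, so $\varphi_{\mathcal D}$ holds at $r$. Both directions preserve finiteness, and Fact 4 applies.

(2). List $s$ and the labels as $q_1,\dots,q_n$, and put $\eta_i:=\Diamond^i\top\land\Box^{i+1}\bot$. In $\Phi$, replace $p$ by $\Box\bot$ and $q_i$ by $\Diamond\eta_i\land\Diamond^{n+1}\top$.

In any model, a named point $x$ now has a successor $x'$ that is not a dead end. The cut at $x$ removes only links to dead ends. Such a link can only be the last step of a path, where it can be replaced by $x\to x'$. So the cut preserves the extension of every $\Diamond^i\top$, and hence of $\Box\bot$ and every $\eta_i$. Links to named points, and to $\eta_i$-points with $i\ge1$, survive. Thus (U1) and (U2) hold at all named points, and Fact 5(a) applies.

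Conversely, add to $G^+$ a path $a_n\to\dots\to a_0$. Link each point of $G^+$ to $a_0$, and to the point $a_i$ for which it satisfies $q_i$. Points of $G^+$ lie on cycles, so they satisfy $\Diamond^{n+1}\top$ and no $\eta_i$. The point $a_i$ satisfies $\eta_i$ and fails $\Diamond^{n+1}\top$. Hence the named points form $G^+$ with its original labels, and (U3) holds at each of them. Facts 5(b) and 4 finish the proof. ∎

### 4.3 Bounded Depth with One Atom or None

Can depth and atoms be bounded together? We will store the tile at a point as the length of a chain leading into it. Repeated cuts at the spy point then measure this length.

In this subsection $p$ is the only atom, and $s,g,g_c$ are redefined as formulas:

$$\begin{aligned}
\mathit{bare}&:=\neg p\land\Box\neg p &\qquad \mathit{loop}&:=[-\mathit{bare}][-p]\Diamond\mathit{bare}\\
\mathit{inner}&:=\neg p\land\Diamond p\land\Diamond\neg p & s&:=\mathit{inner}\land\mathit{loop}\land\mathit{odd}\\
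\mathit{stub}&:=\neg p\land\Diamond p\land\Box p & a&:=\mathit{inner}\land\mathit{loop}\land\neg\mathit{odd}\\
\mathit{odd}&:=\Diamond\mathit{stub} & g&:=\mathit{inner}\land\neg\mathit{loop}.
\end{aligned}$$

Writing $\chi^1$ for $\chi$ and $\chi^0$ for $\neg\chi$, put
$$g_{(i,j)}:=g\land\mathit{odd}^{\,i}\land(\Diamond a)^j,\qquad \mathit{Pre}(\chi):=[-p]\Diamond(s\land\Diamond(\chi\land\Diamond\mathit{bare}))\quad(\chi\in\{a,g\}).$$
The formulas $s,a,g$ have depth two, $g_c$ has depth three, and $\mathit{Pre}(\chi)$ has depth four.

In any model, an inner point $x$ satisfies $\mathit{loop}$ iff $Rxx$. To see this, note that the two cuts keep exactly the links from $x$ to points that were neither bare nor $p$. This includes a loop at $x$, if there is one. Afterwards $x$ is the only point that has become bare.

Consider the formula
$$(\mathit{Base})\qquad s\land\Diamond g\land\Box^{\le2}\neg\mathit{bare}\land\Box(a\lor g\to\Diamond s)\land[-p]\Box(a\lor g\to\Box\neg s),$$
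and suppose that it holds at $\langle\mathcal M,r\rangle$. Let $A$ and $G$ be the sets of successors of $r$ satisfying $a$ and $g$ respectively. Put $Z=A\cup G$, and note that $r\notin Z$.

For $X\subseteq Z$, let $\mathcal M_X$ be $\mathcal M$ without the links from $r$ to $Z\setminus X$. For $y\in Z\cup\{r\}$, put $\mathcal M_X^y=\mathcal M_X|_{y,p}$.

**Fact 6.**

*(a) The formulas $\mathit{bare},\mathit{odd},s,a,g$ have the same extensions in $\mathcal M_X$ as in $\mathcal M$. In $\mathcal M_X^y$, the only difference is that $y$ is bare and fails $s$, $a$ and $g$.*

*(b) For $y\in Z$ and $\chi\in\{a,g\}$, we have $\mathcal M_X,y\vDash\mathit{Pre}(\chi)$ iff $Rzy$ for some $z\in X\setminus\{y\}$ with $\mathcal M,z\vDash\chi$.*

*Proof.* (a) Since $r$ satisfies $s$, it is inner and reflexive. In $\mathcal M_X$ it keeps its loop and its $p$-successors, so it remains inner. The links of all other points are unchanged. Hence the bare points, inner points and stubs are the same as in $\mathcal M$. In $\mathcal M_X^y$, the point $y$ changes from inner to bare, and no other point changes its status. Neither operation removes a loop or a link to a stub. The claim now follows from the observation about $\mathit{loop}$. This argument uses only the conjunct $s$ of $(\mathit{Base})$.

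(b) By $(\mathit{Base})$, the point $y$ has an $s$-successor in $\mathcal M$ and none in $\mathcal M_Z^r$. By (a), its only $s$-successor is therefore $r$, both in $\mathcal M$ and in $\mathcal M_X^y$.

In $\mathcal M_X^y$, the $\chi$-successors of $r$ are the points of $X\setminus\{y\}$ that satisfy $\chi$ in $\mathcal M$. These keep their original links. Their successors lie within two steps of $r$, where only $y$ can be bare. ∎

By (a), each point of $G$ has the same color, as given by the formulas $g_c$, in all the models $\mathcal M_X$. For $y\in G$, the points of $G\setminus\{y\}$ keep their colors in $\mathcal M_X^y$ as well.

We next assign tiles. Assume $T=\{0,\dots,n-1\}$, and define
$$A_0=A,\qquad A_{i+1}=\{x\in A_i\mid Rzx\text{ for some }z\in A_i\setminus\{x\}\}.$$
For $y\in G$, let $t(y)$ be the number of $i<n-1$ such that $y$ has a predecessor in $A_i$. The sets $A_i$ decrease. So for $i<n-1$, we have $t(y)>i$ iff $y$ has a predecessor in $A_i$.

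Fix labels $\langle c,t\rangle$ and $\langle c',t'\rangle$ with $c\ne c'$. Let $\mathit{Out}_{t,i}$ be $\neg\mathit{Pre}(a)$ if $t>i$, and $\mathit{Pre}(a)$ otherwise. Define guards of depth at most four:
$$\begin{aligned}
\kappa&:=g\land\neg g_c\land\neg g_{c'},\\
\delta_i&:=(a\land\neg\mathit{Pre}(a))\lor(g_c\land\mathit{Out}_{t,i})\lor(g_{c'}\land\mathit{Out}_{t',i})\qquad(i<n-1).
\end{aligned}$$

**Fact 7.** *Executing $[-\kappa][-\delta_0]\cdots[-\delta_{n-2}]$ at $r$ turns $\mathcal M$ into a model $\mathcal M_X$ in which $X\cap G$ consists exactly of the points with label $\langle c,t\rangle$ or $\langle c',t'\rangle$.*

*Proof.* Every guard implies $a\lor g$. By Fact 6(a), every intermediate model thus has the form $\mathcal M_X$. The first cut keeps $A$ and the points of $G$ with color $c$ or $c'$.

By Fact 6(b) and induction on $i$, we have $X\cap A=A_i$ just before the cut for $\delta_i$. At that moment, $y\in G$ satisfies $\mathit{Pre}(a)$ iff $t(y)>i$. So a point $y$ of color $c$ survives all cuts iff the statements $t(y)>i$ and $t>i$ agree for all $i<n-1$. This means $t(y)=t$. The argument for $c'$ is the same. ∎

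**Theorem 6.** *The fragment $\mathcal L(5,\infty,1)$ is hard.*

*Proof.* Let $\psi_{\mathcal D}$ be the conjunction of $(\mathit{Base})$ and the following formulas, for all colors $c=(i,j)$ and $c'\in\{c+\mathbf h,c+\mathbf v\}$:

$$\begin{aligned}
(\mathit{Col})\quad&\Box(g_c\to\Box\neg g_c)\\
(\mathit{Ex})\quad&[-\kappa]\Box(g_c\to\mathit{Pre}(g))\\
(\mathit{Match})\quad&[-\kappa][-\delta_0]\cdots[-\delta_{n-2}]\Box(g_c\to\neg\mathit{Pre}(g))\\
(\mathit{Tri})\quad&\Box\big(g_c\to[-p]\Box(g_{c+\mathbf v}\to\Box(g\land\mathit{odd}^{\,1-i}\to\Diamond\mathit{bare}))\big).
\end{aligned}$$

Here $(\mathit{Match})$ is included for each $\langle t,t'\rangle\notin\mathit{Hor}$ when $c'=c+\mathbf h$, and for each $\langle t,t'\rangle\notin\mathit{Ver}$ when $c'=c+\mathbf v$. All conjuncts have depth at most five.

Suppose $\mathcal M,r\vDash\psi_{\mathcal D}$, and label the non-empty set $G$ as above. By $(\mathit{Col})$, no edge of $G$ joins points of the same color. By $(\mathit{Ex})$ and Fact 6(b), each point of color $c$ has a predecessor in $G$ of color $c$ or $c'$, and so one of color $c'$. This is (G1).

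By Facts 7 and 6(b), $(\mathit{Match})$ excludes edges from label $\langle c',t'\rangle$ to label $\langle c,t\rangle$. This completes (G2).

For $x,y,z$ as in (G3), both $y$ and $z$ differ from $x$ in color. They therefore keep their colors in $\mathcal M_Z^x$, where the path $x\to y\to z$ survives. By $(\mathit{Tri})$, the point $z$ has a bare successor there. This successor is within two steps of $r$, so it is $x$. Thus $G$ is a $\mathcal D$-graph.

For the other direction, let $G$ be a $\mathcal D$-graph. Add four points $r,f,o,b$ and, for each $y\in G$, *chain points* $y^1,\dots,y^{t(y)}$. Make $p$ true only at $f$. Keep the edges of $G$, and add:

- the chains $y^{t(y)}\to\dots\to y^1\to y$;
- links in both directions between $r$ and every chain point or point of $G$;
- loops at $r$, at $b$ and at the chain points;
- links to $o$ from $r$ and from the points of $G$ whose color has first coordinate $1$;
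- links to $b$ from the points of $G$ whose color has second coordinate $1$;
- links to $f$ from all other points.

No point is bare, $o$ is the only stub, and all points except $f$ and $o$ are inner. The graph $G$ has no loops, by (G2). So $s$ holds exactly at $r$, and $a$ holds exactly at $b$ and the chain points. The formula $g_c$ holds exactly at the points of $G$ with color $c$. Hence $(\mathit{Base})$ holds at $r$, its last conjunct by the argument for Fact 6(a).

In this model $A_i=\{y^j\mid y\in G,\ 1\le j\le t(y)-i\}$. The tiles read off from the chains are therefore the original ones. By Facts 6 and 7, $(\mathit{Ex})$ follows from (G1), $(\mathit{Col})$ and $(\mathit{Match})$ follow from (G2), and $(\mathit{Tri})$ follows from (G3).

Both constructions preserve finiteness, so Fact 4 completes the proof. ∎

The model just built is normal. This lets us remove the last atom at the cost of one step.

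**Theorem 7.** *The fragment $\mathcal L(6,\infty,0)$ is hard.*

*Proof.* For a formula $\psi$ in the atom $p$, define a Boolean formula $\overline\psi$ as follows. The operation fixes $p$ and $\top$, commutes with the Boolean connectives, and satisfies $\overline{\Diamond\chi}=\bot$ and $\overline{[-\delta]\chi}=\overline\chi$. Then $\psi$ and $\overline\psi$ agree at every dead end of every model.

Now put $p^\dagger=\Box\bot$, let $\dagger$ commute with $\top,\neg,\land,\Diamond$, and put
$$([-\delta]\psi)^\dagger:=(\Diamond\neg\delta^\dagger\land[-\delta^\dagger]\psi^\dagger)\lor(\Box\delta^\dagger\land\overline\psi[\Box\bot/p]).$$
Then $\varphi^\dagger$ is atom-free, and $d(\varphi^\dagger)\le d(\varphi)+1$.

By induction, $\varphi$ and $\varphi^\dagger$ agree on normal models. Only the deletion case needs an argument. If some successor fails $\delta$, the cut creates no new dead end. The new model is then normal, and the inductive hypothesis applies. Otherwise the current point is a dead end after the cut. Then $\psi$ has the value of $\overline\psi$, which can be evaluated in the original model.

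Every frame carries a normal valuation, so a model of $\psi_{\mathcal D}^\dagger$ yields a model of $\psi_{\mathcal D}$ on the same frame. Conversely, the normal models built for Theorem 6 satisfy $\psi_{\mathcal D}^\dagger$. Hence $\mathcal D\mapsto\psi_{\mathcal D}^\dagger$ is the required reduction. ∎

### 4.4 Completing the Classification

*Proof of Theorem 1.* Suppose the three conditions hold. If $d=\infty$, the fragment contains $\mathcal L(\infty,2,0)$. If $k=\infty$, it contains $\mathcal L(5,2,\infty)$. If $m=\infty$, it contains $\mathcal L(5,\infty,1)$ or $\mathcal L(6,\infty,0)$. In each case it is hard, which gives both lower bounds and the inseparability.

Satisfiability is in $\Pi^0_1$ because S$_d$ML has a computable truth-preserving translation into first-order logic [17, Theorem 1]. Finite satisfiability is in $\Sigma^0_1$ by enumeration of finite models.

If condition 1 fails, Theorem 4 applies. If condition 2 fails, Theorem 2 or Theorem 3 applies. In these cases the finite model property makes the two problems coincide. If condition 3 fails, Fact 3 applies. ∎

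## 5 From S$_d$ML to Other Local Updates

Fact 5 needed very little of the operator $[-p]$. We use this to address Li's question about locality, for updates that combine deletion with change of facts.

**Definition 4 (Local Update).** A *local update* $U$ consists of finitely many pairs $\langle\lambda_j,\delta_j\rangle$ of basic formulas, and a basic formula $\varepsilon_q$ for each $q$ in a finite set $Q$ of atoms. Executing $U$ at $w$ has two effects:

- it removes each link $\langle w,v\rangle$ such that $w\vDash\lambda_j$ and $v\vDash\delta_j$ for some $j$;
- it gives each $q\in Q$, at $w$ only, the truth value of $\varepsilon_q$ at $w$.

All conditions are evaluated before the change. The formula $[U]\varphi$ holds at $w$ iff $\varphi$ holds at $w$ afterwards.

Put $\varepsilon_q=q$ for $q\notin Q$. With $J$ ranging over sets of indices, define the basic formulas
$$\begin{aligned}
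\mathit{Ch}_U&:=\bigvee_j(\lambda_j\land\Diamond\delta_j)\lor\bigvee_{q\in Q}\neg(q\leftrightarrow\varepsilon_q),\\
\Diamond_U\chi&:=\bigvee_J\Big(\bigwedge_{j\in J}\lambda_j\land\bigwedge_{j\notin J}\neg\lambda_j\land\Diamond\big(\chi\land\bigwedge_{j\in J}\neg\delta_j\big)\Big).
\end{aligned}$$
The first says that $U$ would change something. The second says that some link which would survive leads to a $\chi$-point.

Let $n$ be the maximum of $1$ and all the numbers $d(\lambda_j)$, $1+d(\delta_j)$ and $d(\varepsilon_q)$. Call $U$ *active* if
$$\mathit{Ch}_U\land\Diamond_U\Diamond^{n-1}\top$$
is satisfiable. This is a decidable property of $U$.

**Theorem 8 (Dichotomy for Local Updates).** *Extend basic modal logic with the operators $[U]$ for a set of local updates as in Definition 4.*

*(a) If none of them is active, the extension translates effectively into basic modal logic. In particular, it is decidable and has the finite model property.*

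*(b) If some $U$ in the set is active, the formulas with two non-nested occurrences of $[U]$ and no other updates form a hard class. In particular, satisfiability and finite satisfiability are undecidable.*

*Proof.* (a) The operator $[U]$ commutes with the Boolean connectives, and $[U]q\leftrightarrow\varepsilon_q$ is valid. We claim that, for basic $\chi$, so is
$$[U]\Diamond\chi\leftrightarrow\Diamond_U\chi .$$
This is clear at a point $w$ where $\mathit{Ch}_U$ fails. If $\mathit{Ch}_U$ holds at $w$, then every surviving successor $v$ fails $\Diamond^{n-1}\top$, because $U$ is not active. So $v$ lies on no cycle, and $w$ is not in the submodel generated by $v$. The update therefore preserves the value of $\chi$ at $v$, which proves the claim.

These recursion axioms eliminate all updates, innermost first.

(b) By the finite tree model property of basic modal logic, the formula defining activity holds at the root $t_0$ of a finite tree $\mathcal T$ of height $n$. The tree has a branch $t_0,t_1,\dots,t_n$ whose first link survives the update at $t_0$.

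Choose $p$, $s$, the labels and a further atom $e$ so that they do not occur in $U$. In $\mathcal T$, make $e$ true exactly at $t_1,\dots,t_n$, and make the other new atoms false. We choose $\mu$ as follows.

- If $U$ changes an atom $q$ at $t_0$, let $\mu$ be whichever of $q$ and $\neg q$ is true at $t_0$.
- Otherwise $U$ removes a link $t_0\to t'$. Make $p$ true at $t'$ only, and let $\mu$ be $\Diamond p$.

In both cases (U2) holds in every model, and (U3) holds at $t_0$.

Put $\blacklozenge\chi:=\Diamond(e\land\Diamond(e\land\dots\Diamond(e\land\Diamond\chi)\dots))$, with $n$ occurrences of $e$, and let $\blacksquare$ be its dual. Then $\blacklozenge$ is the diamond of the relation $S$ given by paths of length $n+1$ whose intermediate points satisfy $e$. Obtain $\Phi^U$ from $\Phi$ by using $[U]$ in place of $[-p]$, the new $\mu$, and $\blacklozenge,\blacksquare$ for the modalities outside $\mu$. Our formula is
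$$\Phi^U\land\mathit{safe}\land\blacksquare(g\to\mathit{safe}),\qquad\text{where }\ \mathit{safe}:=\neg e\land\bigwedge_j(\lambda_j\to\Box(e\to\neg\delta_j)).$$

A safe point $x$ is never an intermediate point of a path defining $S$, and the update at $x$ keeps its links to $e$-points. So this update preserves $S$, and (U1) holds at $x$ with respect to $S$. By Fact 5(a) and Remark 2, every model of our formula contains a $\mathcal D$-graph.

Conversely, let $G$ be a $\mathcal D$-graph. For each $x\in G^+$ take a copy $\mathcal T_x$ of $\mathcal T$, and make the atom of $x$, either $s$ or a label, true at its root. Whenever $x\to y$ in $G^+$, link the copy of $t_n$ in $\mathcal T_x$ to the root of $\mathcal T_y$. Under $S$, the named points now form $G^+$.

The new links start at distance $n$ from the roots. They therefore do not affect the values of $\lambda_j$ and $\varepsilon_q$ at the roots, or of $\delta_j$ at their children. So every root is safe and satisfies (U3), and Fact 5(b) applies. Both directions preserve finiteness, and Fact 4 finishes the proof. ∎

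**Example 1.** For a basic formula $\delta$, the operator $[-\delta]$ is active iff both $\delta$ and $\neg\delta\land\Diamond^{d(\delta)}\top$ are satisfiable. Thus adding $[-\Box\bot]$ alone gives an undecidable logic, whereas $[-\Diamond\top]$ can be eliminated.

Li mentions a stepwise version of S$_d$ML without giving a truth clause [17, Section 8]. We take it to be the following: $\langle-\delta\rangle_s\varphi$ holds at $w$ iff $\varphi$ holds at $w$ after removing some single link from $w$ to a $\delta$-point.

**Corollary 1.** *With this semantics, the formulas of depth five with two non-nested occurrences of $\langle-p\rangle_s$ form a hard class.*

*Proof.* Replace both occurrences of $[-p]$ in $\varphi_{\mathcal D}$ by $\langle-p\rangle_s$. In a model of the result, choose a witnessing deletion at $r$ and at each of its $g$-successors. These deletions satisfy (U1) and (U2), so Fact 5(a) applies. In the model built in part (1) of the proof of Theorem 5, each named point has exactly one $p$-successor. The two operators therefore act identically there. ∎

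## 6 Related Work

The closest work is Li's paper [17]. It supplies the logic, the first undecidability theorem, and the idea of recognizing a point by its missing links. The spy point technique is due to Blackburn and Seligman [7]. Extracting a grid or torus from a confluence property, without requiring unique neighbors, follows Otto [19].

Several related logics are known to be undecidable with one relation. Marx [18] proves this for hybrid logic with one bound variable. Hoffmann [14] proves it for an atom-free memory logic, using formulas of unbounded depth. The coding of atoms by path lengths in Theorem 5 is a standard device, found in [10, 13, 14]. Areces, Fervari, Hoffmann and Martel [2] establish undecidability for sabotage, bridge and swap logics. They also obtain decidable fragments from hybrid logic, including the fragment of ten Cate and Franceschet [9].

Halpern [13] studied bounds on depth and atoms for standard modal logics. The nearest threshold result is that of Gorín and Schröder [11]: with one bound variable, two modal steps between binding and use give a decidable logic, and three do not. Our triangles are a three-step pattern of this kind. Theorem 2 concerns a different restriction, since formulas of depth four may cut at several points, use modal guards, and return to the root after three steps.

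Definition 4 combines a local form of arrow updates [15] with local assignments [4]. The memorizing operator of memory logic is the special case that makes one atom true, and its undecidability is known [3]. Theorem 8 gives an exact criterion for the whole family.

## 7 Summary and Further Directions

We have classified satisfiability and finite satisfiability for S$_d$ML, over arbitrary frames with one relation, under all bounds on depth, deletions and atoms. When atoms are unrestricted, one extra modal step separates polynomial-size models from undecidability. We have also shown that each local update of Definition 4 is either eliminable or a source of undecidability.

Some questions remain. Theorem 3 gives only an upper bound for $\mathcal L(5,\infty,0)$, and we have not determined its exact complexity. Our reductions use directed triangles, so the thresholds may differ over restricted classes such as symmetric frames. Finally, Theorem 8 does not cover updates that add links or points, or whose conditions themselves contain updates.

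**Open Problem.** Does the dichotomy of Theorem 8 extend to these more general local updates?
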